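# The Rank of Generic Low-Rank Matrices Under Unknown Point-Wise Operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Raising the entries of a rank-$k$ matrix to a positive integer power $p$ gives a matrix of rank at most $\binom{k+p-1}{p}$. The exact rank is known for a generic matrix when the operator is fixed in advance. In dimensionality reduction, however, the operator is chosen after the data are seen. In this paper, we prove rank bounds that hold for all operators of a family at once. More precisely, for almost every positive $m\times n$ matrix $\mathbf A$ of rank $k\ge2$, and for every sum $f$ of $N$ real powers of which $q$ are irrational, the rank $r$ of $[f(a_{i,j})]$ satisfies $(m-r)(n-r)\le N-1+q$. The only exceptions are explicit polynomials of low degree, for which $r$ is determined exactly. When the exponents are fixed in advance, the bound improves to $N-1$; this also holds in any fixed $N$-dimensional space of analytic operators on an interval containing zero. For almost every positive $\mathbf A$, we obtain the exact minimum rank in the complex span of any prescribed powers of $\mathbf A$ and, if $m\ne n$, the exact rank of all real powers simultaneously. For such $\mathbf A$, an unknown nonzero exponent is identifiable from noiseless data whenever $(m-k)(n-k)\ge2$.**

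***Index Terms*—Dimensionality reduction, Hadamard power, identifiability, low-rank matrix, point-wise operator.**

## I. Introduction

Data with few degrees of freedom need not form a matrix of low rank, since a nonlinearity acting on the individual measurements can hide the linear structure. Amini, Karbasi, and Marvasti [1] proposed to recover this structure by searching for a point-wise operator that lowers the rank. Their starting point [1, Theorem 1] is that a matrix $\mathbf A$ of rank $k$ satisfies

$$\operatorname{rank}(\mathbf A^{\odot p})\le\binom{k+p-1}{p}\tag{1}$$

for every positive integer $p$, where $\mathbf A^{\odot p}=[a_{i,j}^p]$.

Such a search is conclusive only if wrong operators do not lower the rank as well. We therefore need a converse of (1), valid for all candidate operators on the same matrix. A statement about almost every matrix for each fixed operator is not enough: there are uncountably many candidates, and their exceptional sets can cover all matrices.

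In this paper, we prove such a converse for generic matrices of rank $k\ge2$. An $m\times n$ matrix must meet $(m-r)(n-r)$ conditions to have rank at most $r$. For the families below, we show that *unless the low rank is already explained by (1), an operator needs one free parameter for each of these conditions*. This holds although $\mathbf A$ has only $k(m+n-k)$ degrees of freedom, while the number of parameters may be of order $mn$.

Two situations illustrate the question.

### A. Calibration: Known Family of Operators

Suppose that the inverse response of a sensor is a combination of $N$ known functions, such as a polynomial of degree less than $N$. Up to scale, there are $N-1$ free parameters. Theorem 1 gives the bound $(m-r)(n-r)\le N-1$, apart from explicit polynomial exceptions, for spans of real powers and for spaces of analytic functions on an interval containing zero. With complex coefficients, this bound is best possible (Corollary 1).

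### B. Power-Law Distortion: Unknown Exponents

In path-loss models, the exponent is itself unknown, and the candidate operators no longer lie in a finite-dimensional space. Theorem 2 shows that, for generic positive matrices, each unknown exponent adds at most one to the bound. In particular, (1) becomes an exact formula for all real $p$ at once when $m\neq n$. When $m=n$, the formula can fail by at most one, and for $k\ge3$ it does fail on an open set of matrices.

### C. Related Work

The bound (1) also appears in Alon's work [2, Lemma 2.3]. Damm and Dietrich [3] proved that a generic matrix attains it, when truncated at $\min\{m,n\}$, for all integer powers. They also showed that a generic positive matrix of rank at least two has full-rank powers for all but finitely many positive exponents. Their result does not bound the loss of rank at the exceptional noninteger exponents.

Madden and Thrampoulidis [4] found the generic rank for each fixed polynomial or analytic operator. This is the closest earlier result; it corresponds to $N=1$ in Theorem 1. Jain [5] determined the rank of all real powers of the positive rank-two matrices $[1+y_ix_j]$. Lower bounds for positive semidefinite matrices are given in [5], [6], and estimation under an unknown monotone operator is studied in [7]. To our knowledge, Theorem 1 is new for $N\ge2$, and Theorem 2 is new already for $N=1$ when $k\ge3$.

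Our proofs borrow several ideas. The Cauchy–Binet expansion of point-wise functions is used in [4]. Counting $(m-r)(n-r)$ along diagonals goes back to Roth's rank-metric codes [8]. Sliding a square window along a matrix and adding up coranks is in the spirit of the folded Wronskian [9]. Proving an expected-dimension statement by degeneration over a valued field follows tropical Brill–Noether theory [10]. The sorting operation in Lemma 1 is that of Sturmfels [11, Ch. 14]. For unknown exponents, we combine Ax's theorem [12] with fiber dimensions, as is done for exponential sums by Zilber [13].

Section II fixes the notation and the problem. Section III contains the results and proofs, Section IV evaluates the bounds on an example, and Section V concludes.

## II. Notations and Statement of the Problem

### A. Notations

As in [1], $\odot f(\mathbf A)=[f(a_{i,j})]$, and $\mathbb Z^+$ is the set of nonnegative integers. Throughout, $2\le k\le\min\{m,n\}$. For an open interval $I$, let $\mathcal M_k(I)$ be the manifold of real $m\times n$ matrices of rank $k$ with entries in $I$. "Almost every" refers to Lebesgue measure in its charts. We write $\mathcal M_k^+$ when $I=(0,\infty)$.

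For $0\le r\le\min\{m,n\}$, put

$$\Delta(r)=(m-r)(n-r).$$

This is the codimension of the variety of complex $m\times n$ matrices of rank at most $r$.

A *power sum* with $N$ terms is a function $\sum_{l=1}^Nc_lx^{p_l}$ on $(0,\infty)$ with distinct real $p_l$ and nonzero complex $c_l$. A finite-dimensional complex space $\mathcal L$ of functions $I\to\mathbb C$ is *admissible* in either of two cases:

- **(P)** $I=(0,\infty)$ and the nonzero members of $\mathcal L$ are power sums.
- **(T)** $0\in I$ and the members of $\mathcal L$ are real-analytic.

In both cases, each $f\in\mathcal L$ is determined by its expansion $f(x)=\sum_{p\in S}f_px^p$ for small $x>0$. Here $S$ is finite in case (P), and $S=\mathbb Z^+$ in case (T). Define

$$R(p)=\begin{cases}\binom{k+p-1}{p},&p\in\mathbb Z^+,\\ \infty,&\text{otherwise,}\end{cases}\qquad R(f)=\sum_{p:\,f_p\ne0}R(p).$$

By (1), $\operatorname{rank}(\odot f(\mathbf A))\le R(f)$. We call $f$, and its support $\{p:f_p\neq0\}$, *short* if $R(f)\le\max\{m,n\}$, and *long* otherwise. Since $R(p)\ge p+1$ on $\mathbb Z^+$, short operators are polynomials of degree less than $\max\{m,n\}$. In particular, there are finitely many short supports.

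### B. Parametrization

Let $\mathcal D$ be the open set of pairs $\theta=(\mathbf C,\mathbf V)\in\mathbb R^{m\times k}\times\mathbb R^{n\times k}$ for which $\mathbf A=\mathbf C\mathbf V^T$ has entries in $I$. In case (P), we also require the first columns of $\mathbf C$ and $\mathbf V$ to be positive. When these columns have no zero entry, we write the rows as $u_i(1,\mathbf x_i)$ and $v_j(1,\mathbf y_j)$, so that

$$a_{i,j}=u_iv_j\big(1+\langle\mathbf x_i,\mathbf y_j\rangle\big),\qquad \mathbf x_i,\mathbf y_j\in\mathbb R^{k-1}.$$

The set $\mathcal D$ is connected. In case (T) it is star-shaped, and in case (P) shrinking the $\mathbf x_i$ to zero deforms it into a convex subset.

Every $\mathbf A\in\mathcal M_k(I)$ comes from a point of $\mathcal D$. In case (P), this is because $[a_{i,j}-a_{i,1}a_{1,j}/a_{1,1}]$ has rank $k-1$. On full-rank pairs, the map $\theta\mapsto\mathbf A$ is a submersion onto $\mathcal M_k(I)$. Hence a subset of $\mathcal M_k(I)$ is null exactly when its preimage in $\mathcal D$ is null.

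When all parameters are small and positive, the binomial series gives the absolutely convergent expansion

$$f(a_{i,j})=\sum_{p\in S}\ \sum_{\mu\in(\mathbb Z^+)^{k-1}}f_p\,b_{p,\mu}\,(u_i^p\mathbf x_i^\mu)(v_j^p\mathbf y_j^\mu),\tag{2}$$

where $b_{p,\mu}=p(p-1)\cdots(p-|\mu|+1)/\mu!$. Exactly $R(f)$ of the coefficients $f_pb_{p,\mu}$ are nonzero.

*Problem Statement:* Given a family of operators, find the smallest rank of $\odot f(\mathbf A)$ that can be reached when $\mathbf A$ is a generic matrix of rank $k$ and $f$ is chosen from the family with full knowledge of $\mathbf A$.

## III. Main Results

### A. Operators From a Known Linear Space

We will let the parameters in (2) tend to zero at different rates. The leading terms of a determinant then solve a discrete minimization problem, and rank can be lost only through ties in that problem. We begin by counting the ties.

Let $E\subset\mathbb R$ have at least $m$ elements, and only finitely many below any bound. Let $\nu:E\to\mathbb R$ take at most $N$ values. A *selection* is a subset $P=\{e_1<\dots<e_m\}$ of $E$. Selections are ordered coordinatewise. For weights $w_1>\dots>w_m>0$, put

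$$\operatorname{cost}_w(P)=\sum_{i=1}^m\big(\nu(e_i)+w_ie_i\big).$$

Only finitely many selections have cost below any bound. Thus the set $\mathcal P(w)$ of minimizers is finite and nonempty. Let $h(w)$ be the largest number of strict steps in a chain in $\mathcal P(w)$.

*Lemma 1:* If the weight vectors $w^1,\dots,w^L$ satisfy

$$w_1^1>\dots>w_1^L>w_2^1>\dots>w_2^L>\dots>w_m^1>\dots>w_m^L>0,\tag{3}$$

then $\sum_{\delta=1}^Lh(w^\delta)\le N-1$.

*Proof:* Let $P=\{e_i\}\in\mathcal P(w^\delta)$ and $P'=\{e_i'\}\in\mathcal P(w^{\delta'})$, with $\delta\le\delta'$. Sort their multiset union as $z_1\le\dots\le z_{2m}$. No value occurs more than twice, so $Q=\{z_1,z_3,\dots\}$ and $Q'=\{z_2,z_4,\dots\}$ are selections. By (3) and the rearrangement inequality,

$$\operatorname{cost}_{w^\delta}(Q)+\operatorname{cost}_{w^{\delta'}}(Q')\le\operatorname{cost}_{w^\delta}(P)+\operatorname{cost}_{w^{\delta'}}(P').$$

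The inequality is strict if, on the right, a strictly larger weight multiplies a strictly larger element. Minimality excludes this. Therefore $e_i'\le e_{i+1}$ for $i<m$, and if $\delta<\delta'$, then also $e_i\le e_i'$ for all $i$.

We may thus concatenate longest chains of $\mathcal P(w^1),\dots,\mathcal P(w^L)$. After deleting repetitions, we obtain a chain $P^0<\dots<P^s$ with $s\ge\sum_\delta h(w^\delta)$. Any two of its members $P<P'$ interlace:

$$e_1\le e_1'\le e_2\le\dots\le e_m\le e_m'.$$

Writing $\kappa_P(z)=|P\cap(-\infty,z]|$, this means that $\kappa_P-\kappa_{P'}$ takes only the values $0$ and $1$. In particular, the elements of $P\setminus P'$ and $P'\setminus P$ alternate along the real line.

Assume $s\ge1$, and let $F$ be the set of elements that belong to some, but not all, members of the chain. The functions $\kappa_{P^0}-\kappa_{P^j}$ are constant on each of the $|F|-1$ half-open intervals between consecutive points of $F$, and vanish elsewhere. They are distinct, take values in $\{0,1\}$, and increase with $j$. Hence $s\le|F|-1$.

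It remains to show that $\nu$ is injective on $F$. Every minimizer $P$ satisfies

$$a\in E\setminus P,\quad b\in P,\quad a<b\quad\Longrightarrow\quad\nu(a)>\nu(b),\tag{4}$$

because replacing $b$ by $a$ strictly decreases $\sum_iw_ie_i$.

Suppose that $a<b$ lie in $F$ and $\nu(a)=\nu(b)$. Choose members $P,P'$ of the chain with $a\notin P$ and $b\in P'$. By (4), $b\notin P$ and $a\in P'$. By alternation, some $c\in P\setminus P'$ lies between $a$ and $b$. Applying (4) to $P$ and to $P'$ gives $\nu(a)>\nu(c)>\nu(b)$, a contradiction. Thus $|F|\le N$. ■

Let $\mathbb F$ be the field of Hahn series $\sum_\gamma a_\gamma t^\gamma$, with complex coefficients and well-ordered real support. It is algebraically closed [14] and complete for the valuation $\operatorname{val}$ given by the least exponent. We consider matrices of the form

$$\mathbf G=\Big[\sum_{e\in E}X_{i,e}\,d_e\,Y_{j,e}\Big],\qquad \operatorname{val}X_{i,e}=\alpha_ie,\quad\operatorname{val}d_e=\nu(e),\quad\operatorname{val}Y_{j,e}=\beta_je,\tag{5}$$

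where $E$ and $\nu$ are as above, and $(\alpha_i)$ and $(\beta_j)$ are positive and strictly decreasing. The sums converge in $\mathbb F$.

*Lemma 2:* An $m\times m$ matrix of the form (5) satisfies $m-\operatorname{rank}(\mathbf G)\le h(\alpha+\beta)$.

*Proof:* Put $w=\alpha+\beta$. The coordinatewise maximum and minimum of two selections are selections, and their total cost equals that of the original pair. Hence $\mathcal P(w)$ has a greatest element $P^+$. We use induction on $h(w)$.

If $h(w)=0$, the minimizer is unique. The Cauchy–Binet formula, applied to finite truncations and passed to the limit, gives

$$\det\mathbf G=\sum_P\det[X_{i,e}]_{e\in P}\ \det[Y_{j,e}]_{e\in P}\ \prod_{e\in P}d_e.$$

By the strict rearrangement inequality, the diagonal term is the unique term of least valuation in each determinant on the right. The summand indexed by $P$ therefore has valuation $\operatorname{cost}_w(P)$. Exactly one summand has least valuation, so $\det\mathbf G\ne0$.

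If $h(w)>0$, choose $i$ such that $e_i$ is not constant on $\mathcal P(w)$. Replace $Y_{i,e}$ by $t^{\eta e}Y_{i,e}$, and hence $\beta_i$ by $\beta_i+\eta$, for a small $\eta>0$. The nonminimal costs exceed the minimum by a fixed gap, and $E$ is bounded below. So for small $\eta$, the new minimizers are the members of $\mathcal P(w)$ with least $e_i$. They do not include $P^+$, so $h$ decreases by at least one. Only one column of $\mathbf G$ has changed, so the rank changes by at most one. This completes the induction. ■

*Lemma 3:* Let $\mathbf G$ be an $m\times n$ matrix of the form (5), of rank $r$, with

$$\alpha_i=(n+2m)(m+1-i),\qquad\beta_j=n+m-j.\tag{6}$$

Then $\Delta(r)\le N-1$.

*Proof:* Extend $\mathbf G$ to all column indices $2-m\le j\le n+m-1$, using (6) and $Y_{j,e}=t^{\beta_je}$ for the new columns. For $1-m\le\delta\le n-1$, let $\mathbf G_\delta$ consist of the columns $\delta+1,\dots,\delta+m$. The corresponding weights $w_i^\delta=\alpha_i+\beta_{i+\delta}$ are ordered as in (3).

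Let $L_\delta$ be the number of original columns in $\mathbf G_\delta$. These columns span a space of dimension at most $r$, so $\mathbf G_\delta$ has corank at least $\max\{L_\delta-r,0\}$.

Now $L_\delta$ is also the length of the diagonal $j-i=\delta$ of an $m\times n$ array. Deleting the first $r$ cells of each diagonal leaves exactly the cells with $i,j>r$. By Lemmas 2 and 1,

$$\Delta(r)=\sum_\delta\max\{L_\delta-r,0\}\le\sum_\delta h(w^\delta)\le N-1.\qquad■$$

*Theorem 1:* Let $\mathcal L$ be an admissible space of dimension $N$ on $I$. For almost every $\mathbf A\in\mathcal M_k(I)$, the following hold simultaneously for all $f\in\mathcal L$, with $r=\operatorname{rank}(\odot f(\mathbf A))$.

(a) If $f$ is short, then $r=\min\{m,n,R(f)\}$.

(b) If $f$ is long, then $(m-r)(n-r)\le N-1$.

*Proof:* For short $f$, (2) is a finite identity, valid whenever all $u_i,v_j$ are nonzero. It reads $\odot f(\mathbf A)=\mathbf X\mathbf D\mathbf Y^T$, where $\mathbf D$ is diagonal and invertible of order $R(f)$. The matrices $\mathbf X,\mathbf Y$ depend on $f$ only through its support. They have maximal rank almost everywhere, since distinct monomials are linearly independent. As $R(f)\le\max\{m,n\}$, one of them has full column rank. There are finitely many short supports, so (a) follows.

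For (b), fix $r$ with $\Delta(r)\ge N$. Choose a basis $g_1,\dots,g_N$ of $\mathcal L$, with expansion coefficients $g_{l,p}$, and put

$$\Phi(\theta)=\big(\odot g_1(\mathbf A),\dots,\odot g_N(\mathbf A)\big).$$

Call a vector $\mathbf c$, over $\mathbb C$ or $\mathbb F$, long if $\{p:\sum_lc_lg_{l,p}\ne0\}$ is long. This says that $\mathbf c$ avoids a fixed finite union of linear subspaces defined over $\mathbb C$.

Let $\mathcal B$ be the set of complex tuples $(\mathbf B_1,\dots,\mathbf B_N)$ such that $\operatorname{rank}(\sum_lc_l\mathbf B_l)\le r$ for some long $\mathbf c$. It is constructible by Chevalley's theorem. We must show that $\Phi^{-1}(\mathcal B)$ is null. Suppose that it is not.

*Step 1: Passing to $\mathbb F$.* Since $\Phi$ is analytic and $\mathcal D$ is connected, the Zariski closure $Z$ of $\Phi(\mathcal D)$ is irreducible. A nonzero analytic function on $\mathcal D$ vanishes only on a null set, so $Z\cap\mathcal B$ is Zariski dense in $Z$. Being constructible, it contains $Z\setminus\{Q=0\}$ for some polynomial $Q$ with $Q\circ\Phi\not\equiv0$.

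Thus every point of $Z$ with $Q\neq0$ has a long combination of rank at most $r$. This is a first-order statement with complex parameters. Such statements are preserved under extension of algebraically closed fields [15, Sec. 3.2], so it also holds over $\mathbb F$.

*Step 2: Choosing a point.* By avoiding countably many hyperplanes, choose $\varepsilon\in(0,\infty)^{k-1}$ so that the numbers

$$e(p,\mu)=p+\langle\varepsilon,\mu\rangle,\qquad p\in S,\quad\mu\in(\mathbb Z^+)^{k-1},$$

are distinct. Only finitely many of them lie below any bound. Choose small positive parameters at which $Q\circ\Phi\ne0$. With $\alpha,\beta$ from (6), move them along the curve

$$u_it^{\alpha_i},\quad x_{i,l}\,t^{\alpha_i\varepsilon_l},\quad v_jt^{\beta_j},\quad y_{j,l}\,t^{\beta_j\varepsilon_l},\qquad0<t\le1.$$

By (2), the coordinates of $\Phi$ become absolutely convergent series in real powers of $t$, with finitely many exponents below any bound. Such series form a subring of $\mathbb F$. One of them sums to the zero function only if it is formally zero, since its leading term dominates as $t\to0$. Hence these series form an $\mathbb F$-point of $Z$. At this point $Q\ne0$, because the corresponding function is nonzero at $t=1$.

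*Step 3: Counting valuations.* Step 1 provides a long $\mathbf c\in\mathbb F^N$ whose combination $\mathbf G$ at this point has rank at most $r$. For $e=e(p,\mu)$, put

$$X_{i,e}=u_i^p\mathbf x_i^\mu t^{\alpha_ie},\qquad Y_{j,e}=v_j^p\mathbf y_j^\mu t^{\beta_je},\qquad d_e=b_{p,\mu}\sum_lc_lg_{l,p},$$

and let $E=\{e:d_e\ne0\}$. Since $\mathbf c$ is long, $|E|>m$.

All the $d_e$ lie in the complex span of $c_1,\dots,c_N$. Nonzero elements of $\mathbb F$ with distinct valuations are linearly independent over $\mathbb C$. So $\nu(e)=\operatorname{val}d_e$ takes at most $N$ values on $E$, even if $E$ is infinite. Thus $\mathbf G$ has the form (5), and Lemma 3 gives

$$\Delta(r)\le\Delta(\operatorname{rank}\mathbf G)\le N-1,$$

a contradiction. ■

The next corollary shows that the bound is attained.

*Corollary 1:* Fix distinct real numbers $p_1,\dots,p_N$, and let $\rho$ be the least $r$ with $\Delta(r)\le N-1$. For almost every $\mathbf A\in\mathcal M_k^+$,

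$$\min_{\mathbf c\in\mathbb C^N\setminus\{0\}}\operatorname{rank}\Big(\sum_{l=1}^Nc_l\mathbf A^{\odot p_l}\Big)=\min\{R(p_1),\dots,R(p_N),\rho\}.$$

*Proof:* Theorem 1 gives the lower bound, since $\rho\le\min\{m,n\}$. Conversely, $\operatorname{rank}(\mathbf A^{\odot p_l})\le R(p_l)$ by (1). Moreover, the vectors $\mathbf c$ that give rank at most $\rho$ form a cone of dimension at least $N-\Delta(\rho)\ge1$. ■

*Remark 1:* For polynomials, positivity of $\mathbf A$ is unnecessary. Take $I=\mathbb R$ and apply Theorem 1 to each of the countably many finite supports. For almost every real matrix of rank $k$, every long polynomial with $N$ terms then satisfies $\Delta(r)\le N-1$, whatever its degree.

### B. Operators With Unknown Real-Valued Powers

We now allow the exponents to depend on $\mathbf A$. We use the following form of Ax's theorem [12]. If $z_1,\dots,z_d$ are analytic functions on a ball and are linearly independent over $\mathbb Q$ modulo constants, then

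$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z_1,\dots,z_d,e^{z_1},\dots,e^{z_d})\ge d+\operatorname{rank}\big[\partial z_i/\partial\theta_j\big],\tag{7}$$

where the rank is the generic rank of the Jacobian.

*Theorem 2:* Fix a countable set $\mathcal K\subset\mathbb R$, for instance $\mathcal K=\mathbb Q$. For almost every $\mathbf A\in\mathcal M_k^+$, the following holds simultaneously for all power sums $f$. Let $f$ have $N$ terms, of which $q$ have exponents outside $\mathcal K$, and let $r=\operatorname{rank}(\odot f(\mathbf A))$. If $f$ is short, then $r=\min\{m,n,R(f)\}$. If $f$ is long, then

$$(m-r)(n-r)\le N-1+q.\tag{8}$$

*Proof:* The short case follows from Theorem 1(a), applied to the polynomials of degree less than $\max\{m,n\}$.

For the long case, fix $N,q,r$ with $\Delta(r)>N-1+q$, and fix the $N-q$ exponents in $\mathcal K$. There are countably many such choices. Suppose that, for a non-null set of $\theta\in\mathcal D$, some long power sum of this type gives rank at most $r$. Put $M=mn$.

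*Step 1: Analytic exponents.* Consider the set of triples consisting of $\theta$, the coefficients, and the $q$ free real exponents, for which the power sum is long and the rank is at most $r$. Nonvanishing of the coefficients, distinctness of the exponents, and longness are open conditions. So this set is a real-analytic subset of an open set, and hence a countable union of analytic submanifolds [16].

By Sard's theorem, the projection of one of them to $\mathcal D$ is a submersion at some point. It therefore has an analytic section over a ball $U\subset\mathcal D$. Let $\mathbf p(\theta)=(p_1,\dots,p_N)$ be the exponents along this section, and put

$$\sigma=\operatorname{trdeg}_{\mathbb C}\mathbb C(\mathbf p)\le q.$$

If $\mathbf p$ were constant, Theorem 1(b) would fail on $U$. Hence $\sigma\ge1$.

*Step 2: Applying Ax's theorem.* Put $\mathbf L=\odot\ln\mathbf A$ and

$$\mathbf z=(1,\mathbf p)\otimes\mathbf L=(\mathbf L,p_1\mathbf L,\dots,p_N\mathbf L).$$

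With entrywise exponentials, $e^{\mathbf z}=(\mathbf A,\mathbf A^{\odot p_1},\dots,\mathbf A^{\odot p_N})$. Let $Z$ be the Zariski closure of $e^{\mathbf z}(U)$ in $(\mathbb C^*)^{(N+1)M}$, and let $\Gamma$ be the Zariski closure of $(\mathbf L,\mathbf p)(U)$. Both are irreducible. Put $\gamma=\dim\Gamma$.

Let $\Lambda\subset\mathbb C^{(N+1)M}$ be the common kernel of the integer linear forms that are constant on $\mathbf z(U)$. Its dimension $d$ is the dimension of the $\mathbb Q$-span of the coordinates of $\mathbf z$ modulo constants.

Since $k\ge2$, the $a_{i,j}$ are pairwise nonproportional irreducible polynomials in $\theta$. Their logarithms are therefore independent over $\mathbb Q$ modulo constants. Consequently, $\Lambda$ projects onto the first block, and the subspace $\Lambda_0\subset\Lambda$ with zero first block has dimension $d-M$.

Apply (7) to $d$ independent coordinates of $\mathbf z$ that include those of $\mathbf L$. The Jacobian has rank at least $D=k(m+n-k)$, and the transcendence degree is at most $\gamma+\dim Z$. Thus

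$$\dim Z\ge d+D-\gamma.\tag{9}$$

Consider the tuples $(\mathbf B_0,\dots,\mathbf B_N)$ for which $\operatorname{rank}(\sum_{l\ge1}c_l\mathbf B_l)\le r$ for some $\mathbf c\in(\mathbb C^*)^N$. They form a constructible set containing $e^{\mathbf z}(U)$, and hence containing a nonempty Zariski open subset $Z^\circ$ of $Z$. Choose $\theta_0\in U$ such that the entries of $\mathbf A(\theta_0)$ are distinct and $e^{\mathbf z_0}\in Z^\circ$, where $\mathbf z_0=\mathbf z(\theta_0)$.

The first block maps $Z$ into the variety of matrices of rank at most $k$, which has dimension $D$. By (9), the fiber through $e^{\mathbf z_0}$ has local dimension at least $d-\gamma$. The characters associated with the forms defining $\Lambda$ are constant on $Z$. So nearby points of this fiber have the form $e^{\mathbf z_0+\mathbf w}$ with small $\mathbf w\in\Lambda_0$. Therefore the germ at zero of

$$\Omega=\{\mathbf w\in\Lambda_0:e^{\mathbf z_0+\mathbf w}\in Z^\circ\}$$

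is complex-analytic, and its codimension in $\Lambda_0$ is at most $\gamma-M$.

*Step 3: A large family of perturbations.* For $\psi\in\mathbb C^{N+1}\setminus\{0\}$, define the linear space

$$H(\psi)=\{\mathbf W\in\mathbb C^{m\times n}:\psi\otimes\mathbf W\in\Lambda\}.$$

The relation $(1,\mathbf p)\otimes\mathbf L\in\mathbf z_0+\Lambda$ is polynomial, so it holds on all of $\Gamma$. For $\theta\in U$, the fiber of $\Gamma$ over $\mathbf p(\theta)$ thus lies in a translate of $H(1,\mathbf p(\theta))$. This fiber has dimension at least $\gamma-\sigma$.

The condition $\dim H(\psi)\ge\gamma-\sigma$ is Zariski closed in $\mathbb P^N$. It therefore holds on the Zariski closure of the points $(1:\mathbf p(\theta))$. This closure has dimension $\sigma\ge1$, so it contains a point $(0:\phi)$ with $\phi\ne0$.

The subspace $(0,\phi)\otimes H(0,\phi)$ of $\Lambda_0$ has dimension at least $\gamma-\sigma$. It meets $\Omega$ at zero in dimension at least

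$$(\gamma-\sigma)-(\gamma-M)=M-\sigma.$$

From now on, $\mathbf A$ and $\mathbf p$ are evaluated at $\theta_0$. We have found an analytic germ of matrices $\mathbf W$, of dimension at least $M-\sigma$, each of which satisfies

$$\operatorname{rank}\mathbf F(\mathbf c,\mathbf W)\le r,\qquad \mathbf F(\mathbf c,\mathbf W)=\Big[\sum_{l=1}^Nc_l\,a_{i,j}^{p_l}\,e^{\phi_lw_{i,j}}\Big],\tag{10}$$

for some $\mathbf c\in(\mathbb C^*)^N$ with $c_1=1$.

*Step 4: Counting the solutions of (10).* Choose a nonzero coordinate $\phi_*$ of $\phi$. Put $J=\{l:\phi_l=\phi_*\}$ and

$$\Xi(\mathbf c)=\Big\{(i,j):\sum_{l\in J}c_la_{i,j}^{p_l}=0\Big\}.$$

A square matrix formed from distinct real powers of distinct positive numbers is nonsingular, by Descartes' rule for real exponents [17, Part V]. Hence $|\Xi(\mathbf c)|<|J|$, and the linear equations indexed by $\Xi(\mathbf c)$ are independent. For each $\Xi$ that occurs, the normalized vectors with $\Xi(\mathbf c)=\Xi$ thus form a complex manifold of dimension $N-1-|\Xi|$.

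For $(i,j)\notin\Xi$, the $(i,j)$ entry of $\mathbf F$ is a nonconstant entire function of $w_{i,j}$, because the coefficient of $e^{\phi_*w_{i,j}}$ is nonzero. So the map

$$(\mathbf c,\mathbf W)\longmapsto\big(\mathbf c,\ \mathbf F(\mathbf c,\mathbf W),\ (w_{i,j})_{(i,j)\in\Xi}\big)$$

has discrete fibers over this manifold. The solutions of (10) with $\Xi(\mathbf c)=\Xi$ therefore form an analytic set of dimension at most

$$(N-1-|\Xi|)+(M-\Delta(r))+|\Xi|=N-1+M-\Delta(r).$$

The projections of these finitely many sets cover the germ of Step 3. Hence $M-\sigma\le N-1+M-\Delta(r)$. This gives $\Delta(r)\le N-1+q$, a contradiction. ■

For monomials, Theorem 2 gives the following form of (1).

*Corollary 2:* For almost every $\mathbf A\in\mathcal M_k^+$, the formula

$$\operatorname{rank}(\mathbf A^{\odot p})=\min\{m,n,R(p)\}$$

holds for all real $p$ if $m\ne n$. If $m=n$, it holds for all rational $p$, and the rank is $n$ or $n-1$ for all irrational $p$.

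*Proof:* Take $N=1$ and $\mathcal K=\mathbb Q$. For long monomials, (8) gives $\Delta(r)=0$ when $p$ is rational and $\Delta(r)\le1$ otherwise. The value $\Delta(r)=1$ requires $m=n=r+1$. ■

The loss of one in the square case cannot be removed when $k\geq3$. Following [1], write $T_{\mathbf A}(x)=\det(\mathbf A^{\odot x})$.

*Theorem 3:* Let $m=n\ge k\ge3$. There is a nonempty open subset of $\mathcal M_k^+$ on which $T_{\mathbf A}$ has a root in $(-2,-1)$.

*Proof:* It suffices to construct a positive matrix of rank at most three with $T_{\mathbf A}(-1)<0<T_{\mathbf A}(-2)$. These inequalities then persist for nearby matrices of rank $k$. For $n=3$, take

$$\mathbf A=\begin{bmatrix}1&1&1\\1&1/2&1/3\\1&1/3&5/24\end{bmatrix},\qquad T_{\mathbf A}(-1)=-\frac15,\quad T_{\mathbf A}(-2)=\frac{53}{25}.$$

Given an example of order $n$, write $a_{i,j}=\langle\xi_i,\eta_j\rangle$ with vectors in $\mathbb R^3$. Let $K$ be the closed convex cone generated by the $\eta_j$. The open set $O=\{\eta:\langle\xi_i,\eta\rangle>0\text{ for all }i\}$ contains $K\setminus\{0\}$. The two sets differ, since otherwise $O$ would be a nonempty proper open and closed subset of $\mathbb R^3\setminus\{0\}$.

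Choose $\eta\in O\setminus K$. By separation, there is $\xi'$ with $\langle\xi',\eta_j\rangle\ge0$ for all $j$ and $\langle\xi',\eta\rangle<0$. Border $\mathbf A$ using $\eta_{n+1}=\eta$ and $\xi_{n+1}=\xi'+s\xi_1$, and call the result $\mathbf A'$.

Let $s$ decrease to $-\langle\xi',\eta\rangle/\langle\xi_1,\eta\rangle>0$. The corner entry $\tau$ of $\mathbf A'$ decreases to zero, while the other new entries have positive limits. For $x<0$, it follows that $\tau^{-x}T_{\mathbf A'}(x)\to T_{\mathbf A}(x)$. Both signs are thus preserved for small $\tau$. ■

*Remark 2:* The restriction $k\ge3$ is necessary. For $k=2$, a positive square matrix without proportional rows or columns has no singular power outside $\{0,\dots,n-2\}$ [5, Corollary 5]. Theorem 3 shows that the term $q$ in (8) is needed when $N=1$. We do not claim that (8) is attained for every pair $(N,q)$.

### C. Identifying the Rank Minimizing Operator

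We return to the recovery problem of [1].

*Corollary 3:*

(a) Let $N\ge1$ and $2N\le(m-k)(n-k)$. For almost every $\mathbf A\in\mathcal M_k^+$, the following holds for all real $p\ne0$, with $\mathbf B=\mathbf A^{\odot p}$. If $g$ is a power sum with at most $N$ terms and $\operatorname{rank}(\odot g(\mathbf B))\le k$, then $g$ is a constant or a multiple of $x^{1/p}$.

(b) Fix a real-analytic diffeomorphism $\varphi:I\to I'$ of open intervals, with $0\in I$. Fix an $N$-dimensional complex space $\mathcal G$ of real-analytic functions on $I'$ that contains $\varphi^{-1}$, and put $\mathbf B=\odot\varphi(\mathbf A)$. If $N\le(m-k)(n-k)$, then for almost every $\mathbf A\in\mathcal M_k(I)$, each $g\in\mathcal G$ with $\operatorname{rank}(\odot g(\mathbf B))\le k$ is a constant or a multiple of $\varphi^{-1}$. If $N\ge(m-k)(n-k)+2$, this conclusion fails for every $\mathbf A$.

*Proof:* Apply Theorem 2 to $f(x)=g(x^p)$ in (a). In (b), apply Theorem 1 to the space of functions $f=g\circ\varphi$. In both cases, the upper bound on $N$ excludes long $f$ and forces $k<\min\{m,n\}$. The formula for short operators then gives $R(f)\le k$. Since $R(0)=1$, $R(1)=k$, and all other values of $R(p)$ exceed $k$, the function $f$ is a constant or a multiple of $x$.

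For the last assertion, the operators of rank at most $k$ form a complex cone of dimension at least $N-\Delta(k)\ge2$. Such a cone is not contained in two lines. ■

*Remark 3:* Take $N=1$ in (a). For almost every positive square $\mathbf A$ with $n\ge k+2$, the number $1/p$ is the unique nonzero minimizer of $x\mapsto\operatorname{rank}(\mathbf B^{\odot x})$. Thus $\mathbf B$ determines $p$, $k$, and $\mathbf A$. By Theorem 3, this fails on an open set when $n=k+1$ and $k\ge3$. For comparison, the test in [1, Table I] looks for the progression of roots $0,1/p,2/p$, which is generically present only when $n>\binom{k+1}{2}$.

## IV. Numerical Example

We evaluate the bounds for $m=n=1000$ and $k=5$, the dimensions of the first experiment in [1]. The values follow from the theorems for almost every positive $\mathbf A$; no simulation is involved.

Here $R(9)=715$ and $R(10)=1001$. Hence every power sum with an exponent outside $\{0,\dots,9\}$ is long.

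| Family of long operators | Guaranteed rank for the whole family |
|---|---|
| One rational power | $1000$ |
| One real power | $999$ |
| $100$ terms with rational exponents | $991$ |
| $100$ terms with real exponents | $986$ |

By Corollary 1, the value $991$ is attained, with complex coefficients, for any $100$ prescribed exponents outside $\{0,\dots,9\}$.

Since $(m-k)(n-k)=990025$, Corollary 3(a) applies to all power sums with at most $495012$ terms. Among them, only constants and multiples of the true inverse bring $\mathbf A^{\odot p}$ down to rank five or less.

## V. Conclusion

We have given a converse to the binomial rank bound of [1] that is uniform over the operator. For almost every positive matrix of rank $k\ge2$, a power sum either is a short polynomial that attains this bound, or lowers the rank by no more than its number of free parameters permits. The same holds in each fixed finite-dimensional space of analytic operators on an interval containing zero. These results give an exact minimum-rank formula over the complex numbers and, for $k\ge3$, the smallest square size at which rank minimization generically identifies an unknown exponent.

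The results concern exact rank and generic matrices. They do not address noise or computational cost, and they do not automatically extend to structured families such as symmetric distance matrices.
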